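# Batch Policy Optimization for Lipschitz Utilities of a Multivariate Return: Near-Minimax Rates in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A main reason to estimate the joint distribution of a multivariate return is to choose a policy under a nonlinear criterion. We determine how much data that choice requires. Consider a finite discounted Markov decision process with horizon $H=(1-\gamma)^{-1}\ge2$, unknown random rewards in the unit ball of any norm on $\mathbb R^m$, and a given 1-Lipschitz utility of the normalized return. The minimax number of transitions per state-action pair needed for regret of order $\varepsilon$ is $H\Phi/\varepsilon^2$, where $\Phi\in[1,\min\{m,H\}]$ is an explicit measure of the copies of $\ell_1$ inside the reward space. The upper and lower bounds agree up to a constant factor in the regret and logarithmic factors that do not involve $m$. The lower bound requires at least $3H$ states and two actions. For the Euclidean norm $\Phi=1$, so in any dimension a Lipschitz utility can be optimized at the rate known for a scalar expected reward. The upper bound extends to dependent trajectories and to partial coverage, given lower bounds on the visitation frequencies. The results concern sample size, not running time.

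**Keywords:** Batch reinforcement learning; Multivariate reward; Expected scalarized return; Minimax rate; Infinite-horizon Markov decision processes

## 1 Introduction

Batch reinforcement learning (RL) builds decision rules from records collected under some earlier policy. In medicine, finance and operations, these records usually carry several outcomes, and what matters is how the outcomes turn out together on one trajectory. A treatment that is effective for half of the patients and safe for the other half may have acceptable averages and serve nobody well. The natural criterion is then $\mathbb E^\pi f(Y)$, where $Y$ is a vector of discounted returns and $f$ is nonlinear.

Qi, Bai, Wang and Wang (henceforth Qi et al.) estimate the joint law of $Y$ under a fixed policy in the Wasserstein metric. They motivate this by three optimization problems: pure exploration, risk-constrained RL and multi-objective RL. They leave the optimization step for future work. Their rate assumes a smooth generator whose components depend on few variables. Some restriction of this kind is unavoidable for estimating a law, since even for one step the minimax Wasserstein error is of order $n^{-1/m}$ when $m\ge3$ (Singh and Póczos, 2018). This raises the question of what the *decision* costs when nothing is assumed about the shape of the return distribution.

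We answer this question for finite Markov decision processes (MDPs) and Lipschitz utilities. Let $\|\cdot\|$ be the norm in which rewards are bounded by one and $f$ is 1-Lipschitz, and let $\mathbb B$ be its unit ball. Define

$$d(\delta)=\max\Big\{k:\ \exists\,x_1,\dots,x_k\in\mathbb B\text{ with }\Big\|\sum_i a_ix_i\Big\|\ge\delta\sum_i|a_i|\ \text{ for all }a\in\mathbb R^k\Big\},$$

$$\Phi=\Phi(\varepsilon,H)=\sup_{\varepsilon\le\delta\le1}\ \delta^2\min\{d(\delta),H\}.\tag{1}$$

Up to logarithms, $H\Phi/\varepsilon^2$ transitions per state-action pair suffice for regret $O(\varepsilon)$ on the normalized return. With at least $3H$ states and two actions, that many transitions also leave a worst-case regret of order $\varepsilon$.

A scalar expected reward costs $H/\varepsilon^2$ in this normalization (Azar et al., 2013). Thus $\Phi$ is the whole statistical price of nonlinearity and dimension. It equals $1$ for the Euclidean norm, has order $\min\{\log 2m,H\}$ for the maximum norm, and equals $\min\{m,H\}$ for $\ell_1$. We need no concavity of $f$ and no smoothness of any distribution, and the result holds for every $\varepsilon<1/8$.

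The difficulty is that a good policy must remember its accumulated reward. It can therefore steer toward those histories, among exponentially many, on which the data are misleading. We let the policy remember randomly sampled past rewards at several resolutions. Finer resolutions offer more histories but change the value less, and $\Phi$ measures the balance between these effects. We then arrange the data so that successive memories along a path use independent samples. The number of histories is paid for once per path, instead of once per step.

### 1.1 Related Work

Distributional policy evaluation has been analyzed by Qi et al., Wu et al. (2023), Wiltzer et al. (2024) and Rowland et al. (2024). The last paper shows that the law of a *scalar* return under a *fixed* policy costs essentially no more than its mean. We consider vector returns and optimization over history-dependent policies.

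Our criterion is known as the expected scalarized return (Roijers et al., 2013) and is related to single-trial convex RL (Mutti et al., 2023). The usual approach adds the accumulated reward to the state (Bäuerle and Rieder, 2014; Pires et al., 2025). Peng et al. (2025) obtain approximation guarantees in this way for a constant number of deterministic rewards, and Kim et al. (2026) propose an offline method. For Lipschitz utilities of a scalar episodic return, Wu and Xu (2023) give a sample bound three powers of the horizon above the risk-neutral one. Particular scalar risk criteria are treated by Wang et al. (2023) and, offline, by H. Wang et al. (2026). To our knowledge, matching bounds were not available for general Lipschitz utilities of a high-dimensional return.

The closest analysis is that of Y. Wang (2026), who finds the near-minimax cost of serving all *linear* combinations of known rewards. That paper chains value increments across scales, controls them by a one-sided variance inequality, and uses rare exits for its lower bound. We use these three ideas too. Its scales approximate a preference vector that is fixed before the trajectory begins. Ours approximate a quantity that the policy itself controls.

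We also use Maurey's sampling argument (Pisier, 1981), the leave-one-state-out construction of Agarwal et al. (2020), variance reduction (Sidford et al., 2018), pessimism (see Li et al., 2024), classical uniformization, and the counter of Morris (1978). The use of fresh samples at each depth to avoid dependence on the number of states goes back to Kearns et al. (2002). Passing from ordinary to sequential complexity through a finite domain appears in Block et al. (2022).

Section 2 gives the setting and examples, Section 3 the method, and Section 4 the guarantees. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries and Motivating Examples

### 2.1 Problem Formulation and Notations

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite, and $\mathcal Z=\mathcal S\times\mathcal A$. The discount factor satisfies $1/2\le\gamma<1$, and $H=(1-\gamma)^{-1}$.

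**Assumption 1.** *Given the past, $(R_t,S_{t+1})$ has law $P(\cdot\mid S_t,A_t)$, where $P$ is an unknown kernel from $\mathcal Z$ to $\mathbb B\times\mathcal S$.*

**Assumption 2.** *The utility $f:\mathbb B\to\mathbb R$ is known, $|f(y)-f(y')|\le\|y-y'\|$, and $f(0)=0$.*

The condition $f(0)=0$ is only a normalization. Policies may be randomized and history-dependent. For a given initial distribution $\nu$, put

$$Y=(1-\gamma)\sum_{t\ge0}\gamma^tR_t,\qquad J(\pi)=\mathbb E^\pi f(Y).$$

The *regret* of a learned policy $\widehat\pi$ is $\sup_\pi J(\pi)-\mathbb EJ(\widehat\pi)$, where the expectation is over the learning stage.

In the basic sampling model, the data consist of $n(z)\ge0$ draws from $P(\cdot\mid z)$ for each $z\in\mathcal Z$, all independent. Section 4 treats trajectories.

Fix $0<\varepsilon<1/8$ and set

$$I_0=\lceil\log_2(1/\varepsilon)\rceil,\qquad T_\varepsilon=\lceil8HI_0\rceil,\qquad\Lambda=C_0\log(|\mathcal Z|H/\varepsilon).$$

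Let $\mu^\pi(z)$ be the expected number of visits to $z$ in the first $T_\varepsilon$ steps under $\pi$. The constants $C,C_0,C_1,C_2,c$, and those hidden by $\lesssim$ and $\asymp$, are absolute. In particular, they do not depend on $m$ or on the norm. The vectors in the definition of $d(\delta)$ are linearly independent, and $d(1)\ge1$. Hence $1\le\Phi\le\min\{m,H\}$.

### 2.2 Motivating Examples

The three problems raised by Qi et al. fit this setting as follows.

*Pure exploration.* For features $\psi(s,a)\in\mathbb R^q$ of length at most one, take $R_t=\psi(S_t,A_t)\psi(S_t,A_t)^\top$ and $f=\lambda_{\min}$. Both assumptions hold for the Frobenius norm on symmetric matrices, which is Euclidean. Our guarantees are additive, so the relevant accuracies here are below $1/q$.

*Risk constraints.* A shortfall constraint $\mathbb E^\pi(y-Y_i)_+\le c_i$ is a constraint on an expected Lipschitz utility. Corollary 2 treats several such constraints.

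*Multi-objective RL.* With rewards in $[-1,1]^m$, the egalitarian welfare $\min_iY_i$ and all ordered weighted averages are 1-Lipschitz in the maximum norm.

## 3 Policy Optimization via Multilevel Reward Sketches

### 3.1 Reward Sketches

A *register* starts empty and can store one reward. At each transition, an empty *random register* stores the current reward with probability $1-\gamma$, independently of everything else. It therefore ends up holding $R_t$ with probability $(1-\gamma)\gamma^t$. Empty registers are read as zero.

Let $u_0=\max\{\varepsilon,\sqrt{\Phi/H}\}$, and let $L_0$ be the number of integers $\ell\ge1$ with $2^{-\ell}>4u_0$. Then $u_0\le2^{-L_0}\le8u_0$. Put $k_0=0$ and $Y^{(0)}=0$. For $1\le\ell\le L_0$, let

$$k_\ell=4^\ell\lceil C_1\Lambda^4\Phi\rceil,\qquad Y^{(\ell)}=\text{the average of the first }k_\ell\text{ random registers}.$$

If $u_0=\varepsilon$, set $L=L_0$. Otherwise set $L=L_0+1$ and append $T_\varepsilon$ registers that record the first $T_\varepsilon$ rewards in order. In that case $k_L=k_{L_0}+T_\varepsilon$, and $Y^{(L)}$ is the normalized discounted sum of these recorded rewards. With $b_\ell=16\cdot2^{-\ell}$, both cases give

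$$1\le L\lesssim\Lambda,\qquad b_\ell\ge\varepsilon,\qquad k_\ell b_\ell^2\lesssim\Lambda^4\Phi\qquad(1\le\ell\le L).\tag{2}$$

The sketches remain accurate when later rewards depend on what the registers have stored.

**Lemma 1.** *Let $\mathcal R\subset\mathbb B$ be a fixed set with $|\mathcal R|\le e^\Lambda$. Offer the registers a random sequence $\widetilde R_t\in\mathcal R$. Suppose that the register coins at time $t$ are independent of the collection formed by $\widetilde R_0,\dots,\widetilde R_t$ and the earlier register coins. Let $\widetilde Y=(1-\gamma)\sum_t\gamma^t\widetilde R_t$. If $C_1$ is large enough, then with probability at least $1-\varepsilon$,*

$$\|Y^{(\ell)}-\widetilde Y\|\le5\cdot2^{-\ell}\quad(0\le\ell\le L),\qquad\|Y^{(L)}-\widetilde Y\|\le40\varepsilon.$$

### 3.2 An Auxiliary Decision Process

We slow down poorly observed actions and charge for the delay. Define

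$$\bar H=\max\{k_L,T_\varepsilon\},\qquad\lambda=\varepsilon/\bar H,\qquad\bar n=\lceil C_2\Lambda^{10}\Phi\bar H/\varepsilon^2\rceil.$$

The proofs fix $C_1$ and then $C_2$, independently of $C_0$. Since $\bar n$ is bounded by a polynomial in $\Lambda$, $H$ and $1/\varepsilon$, we can then take $C_0$ so large that

$$4|\mathcal Z|^2\bar n^2/\varepsilon\le e^\Lambda.\tag{3}$$

Let $\rho(z)=\min\{n(z),\bar n\}/(2\bar n)$ if $n(z)\ge12\Lambda$, and $\rho(z)=0$ otherwise. The *slowed kernel* $\bar P(\cdot\mid s,a)$ draws from $P(\cdot\mid s,a)$ with probability $\rho(s,a)$. Otherwise it returns the outcome $(\text{idle},s)$.

A *memory* $x$ consists of the registers, counters $c_0,\dots,c_L$, and an abort flag. In the initial memory $x_0$, the registers are empty, the counters are zero and the flag is unset. Let $I_\ell=\lceil2k_\ell\Lambda\rceil$ for $\ell\ge1$. One *round* from $(s,x)$ under action $a$ uses independent coins as follows.

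1. With probability $\lambda$, the run *aborts* and nothing else happens.
2. For each $\ell\ge1$ with $c_\ell<I_\ell$, the counter $c_\ell$ increases by one with probability $q_\ell(c_\ell)=(k_\ell/\bar H)e^{-c_\ell/k_\ell}$.
3. An outcome is drawn from $\bar P(\cdot\mid s,a)$. If it is a real transition $(r,s')$, the state becomes $s'$, the reward $r$ is offered to the registers, and $c_0$ increases by one with probability $1-\gamma$. The run *stops* when $c_0=I_0$.

Stopped and aborted memories are *terminal*. The terminal payoff is $g=\sum_{\ell=1}^Lg_\ell$. After a stop, $g_\ell$ is $f(Y^{(\ell)})-f(Y^{(\ell-1)})$ clipped to $[-b_\ell,b_\ell]$. After an abort, $g_1=-2$ and the other $g_\ell$ vanish. Thus $|g_\ell|\le b_\ell$ always.

A *controller* chooses the action in each round from the past of the run, and continues in the MDP by some policy after termination. Every controller is a policy for the original MDP, because it can toss the coins itself and idle rounds need no interaction with the environment. Conversely, a policy becomes a controller by repeating each chosen action until it is executed. We write $\kappa(\pi)$ for the probability that the controller $\pi$ aborts.

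### 3.3 Estimation

The *level-$\ell$ memory* consists of the flag, the counters $c_0,\dots,c_\ell$ and the first $k_\ell$ registers. Its update does not involve the rest of the memory. Its *rank* $j_\ell(x)$ is the sum of these counters plus the number of these registers that are full. Every change to another nonterminal level-$\ell$ memory increases the rank. The rank is at most

$$\bar j_\ell=k_\ell+I_0+\dots+I_\ell\lesssim k_\ell\Lambda.$$

At each pair $z$, we simulate $\bar n$ draws from $\bar P(\cdot\mid z)$, using an unused observation whenever a real transition is needed. If the observations run out, we output a fixed policy. Otherwise we divide the draws into disjoint batches indexed by $(\ell,j)$, for $1\le\ell\le L$ and $0\le j\le\bar j_\ell$. Each batch of level $\ell$ contains, at every pair,

$$n_\ell=\Big\lfloor\frac{\bar n}{L(\bar j_\ell+1)}\Big\rfloor\gtrsim\frac{\bar n}{k_\ell\Lambda^2}\tag{4}$$

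draws. For nonterminal $x$, let $\mathcal LV(s,x,a)=\mathbb E[V(s',x')]-V(s,x)$ be the expected change of a function $V$ in one round. Define $\widehat{\mathcal L}_\ell$ in the same way, with $\bar P$ replaced by the empirical kernel of batch $(\ell,j_\ell(x))$.

Starting from $\Delta_0=0$, we solve successively for functions $D_\ell$ of the state and the level-$\ell$ memory:

$$\begin{aligned}&D_\ell(s,x)=g_\ell(x)&&\text{for terminal }x,\\&\Delta_\ell=\Delta_{\ell-1}+\widehat{\mathcal L}_\ell D_\ell,\qquad\max_a\Delta_\ell(s,x,a)=0&&\text{for nonterminal }x.\end{aligned}\tag{5}$$

Here $\Delta_\ell$ estimates the advantage function at resolution $\ell$, and $D_\ell$ is the correction to the value made at that resolution.

**Lemma 2.** *For every data set, (5) has a unique solution, and $|D_\ell|\le b_\ell$.*

The learned controller $\widehat\pi$ chooses the first action with $\Delta_L(s,x,a)=0$. After termination it plays a fixed action. The estimated value is $\widehat v=\sum_\ell\sum_s\nu(s)D_\ell(s,x_0)$.

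## 4 Statistical Analysis

We first bound the approximation and estimation errors under a temporary condition, which Theorem 2 removes.

**Condition F.** *All rewards lie in a fixed set $\mathcal R$ with $0\in\mathcal R$ and $|\mathcal R|\le e^\Lambda$. The learner need not know this set.*

**Lemma 3.** *Under Assumptions 1–2 and Condition F, every controller satisfies*

$$J(\pi)-3\kappa(\pi)-58\varepsilon\le\mathbb E^\pi g\le J(\pi)-\kappa(\pi)+58\varepsilon.$$

**Theorem 1.** *Suppose that Assumptions 1–2 and Condition F hold, that the batches consist of independent draws from $\bar P$, and that $C_2$ is large enough. With probability at least $1-\varepsilon$, simultaneously for all controllers $\pi$,*

$$\mathbb E^\pi g\le\widehat v+\frac{\varepsilon+\kappa(\pi)}2,\qquad\mathbb E^{\widehat\pi}g\ge\widehat v-\frac{\varepsilon+\kappa(\widehat\pi)}2.$$

The abort penalty in Lemma 3 absorbs the term $\kappa(\widehat\pi)$. Only the coverage of the comparison policy remains, which gives the main upper bound.

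**Theorem 2.** *Under Assumptions 1–2, for any sample sizes $n(z)$ and every policy $\pi$,*

$$J(\pi)-\mathbb EJ(\widehat\pi)\lesssim\varepsilon+\sum_{z\in\mathcal Z}\mu^\pi(z)\min\Big\{1,\frac{\Lambda^{10}\Phi}{\varepsilon\,n(z)}\Big\}.\tag{6}$$

*In particular, the regret is $O(\varepsilon)$ if $n(z)\ge\Lambda^{11}H\Phi/\varepsilon^2$ for all $z$.*

The minimum in (6) is one when $n(z)=0$. The reward dimension enters only through $\Phi$. We have not optimized the power of $\Lambda$.

Now suppose that the data are $N$ independent trajectories of length $T$ from a behavior policy.

**Assumption 3.** *There are a known integer $1\le t_0\le T$ and known numbers $p^b(z)\ge0$ with the following property. Cut a trajectory into $\lfloor T/t_0\rfloor$ consecutive blocks of length $t_0$. Given the earlier blocks, the expected fraction of a block spent at $z$ is at least $p^b(z)$.*

The coverage assumption of Qi et al. is the case $t_0=T$ and $p^b\equiv p_{\min}$. If the behavior chain is geometrically ergodic, one can instead take $p^b$ to be half its stationary law, with $t_0$ independent of $N$ and $T$ once $T$ is large enough.

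**Corollary 1.** *Under Assumptions 1–3, there is a learner with the following guarantees.*

*(a) If $p^b\ge p_{\min}$ and $NTp_{\min}\ge C(\Lambda^{11}H\Phi/\varepsilon^2+\Lambda t_0)$, its regret is $O(\varepsilon)$.*

*(b) If a policy $\pi$ satisfies $\mu^\pi/T_\varepsilon\le C_\pi p^b$, and*

$$NT\ge C\,C_\pi|\mathcal Z|H\big(\Lambda^{11}\Phi/\varepsilon^2+\Lambda^2t_0/\varepsilon\big),$$

*then $J(\pi)-\mathbb EJ(\widehat\pi)\lesssim\varepsilon$.*

For a geometrically ergodic behavior chain with full coverage, it is therefore enough that either $N$ or $T$ grows. The next result shows that $\Phi$ is the correct quantity for each individual norm.

**Theorem 3.** *Fix any norm on $\mathbb R^m$, and suppose that $|\mathcal S|\ge3H$ and $|\mathcal A|\ge2$. There are an initial state, a known deterministic reward function and a utility satisfying Assumption 2 such that every learner given $n$ transitions per pair has, for some transition kernel, regret at least*

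$$c\min\Big\{\varepsilon,\sqrt{H\Phi/n}\Big\}.$$

*The same holds for $N$ transitions from independent, uniformly drawn pairs, with $n=N/|\mathcal Z|$.*

Let $n^*(\varepsilon)$ be the smallest per-pair sample size at which regret $\varepsilon$ can be guaranteed for every given $f$ and $\nu$. Under the size conditions of Theorem 3, the two bounds give

$$n^*(C\varepsilon)\lesssim\Lambda^{11}\frac{H\Phi(\varepsilon,H)}{\varepsilon^2},\qquad n^*(\varepsilon/C)\ge\frac{H\Phi(\varepsilon,H)}{\varepsilon^2}.$$

**Proposition 1.** *Up to absolute constants, $\Phi$ takes the following values.*

| Norm | $\Phi(\varepsilon,H)$ |
|---|---|
| Euclidean, any dimension | $1$ |
| $\ell_\infty^m$ | $\min\{\log2m,H\}$ |
| Operator norm, symmetric $q\times q$ matrices | $\min\{\log2q,H\}$ |
| $\ell_p^m$, $1<p<2$ | $\min\{m,H,\varepsilon^{-p/(p-1)}\}^{2/p-1}$ |
| $\ell_1^m$ | $\min\{m,H\}$ |

The exploration problem in Section 2.2 can thus be solved at the risk-neutral rate, and the welfare problems cost at most a further factor $\log2m$. For $1<p<2$ and large $m$ and $H$, the exponent of the accuracy changes: the cost becomes $H\varepsilon^{-p/(p-1)}$.

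**Corollary 2.** *Let Assumption 1 hold, and let $f_0,\dots,f_r$ satisfy Assumption 2. Suppose that the problem of maximizing $\mathbb E^\pi f_0(Y)$ subject to $\mathbb E^\pi f_i(Y)\ge a_i$, $1\le i\le r$, is feasible. From $C(r+1)\Lambda^{12}H\Phi/\varepsilon^2$ transitions per pair one can find a policy that, with probability at least $1-\varepsilon$, has objective at least the optimum minus $O(\varepsilon)$ and violates each constraint by at most $O(\varepsilon)$.*

## 5 Conclusion

For a given Lipschitz utility in a finite MDP with enough states, the geometric quantity $\Phi$ determines the worst-case data requirement up to logarithms and a constant factor in accuracy. In Euclidean reward spaces, neither nonlinearity nor dimension adds to that requirement beyond the logarithms.

Three limitations remain. The number of memories is exponential in $k_L$, so we make no claim of computational efficiency. The partial-coverage bound counts undiscounted visits in the first $T_\varepsilon$ steps, and so gives late visits more weight than discounted concentrability does. Discontinuous criteria, such as exact chance constraints, are not covered.

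## References

Agarwal, A., Kakade, S. and Yang, L. F. (2020), 'Model-based reinforcement learning with a generative model is minimax optimal', *COLT*.

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997), 'Scale-sensitive dimensions, uniform convergence, and learnability', *Journal of the ACM* **44**.

Anthony, M. and Bartlett, P. L. (1999), *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.

Azar, M. G., Munos, R. and Kappen, H. J. (2013), 'Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model', *Machine Learning* **91**.

Bäuerle, N. and Rieder, U. (2014), 'More risk-sensitive Markov decision processes', *Mathematics of Operations Research* **39**.

Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022), 'Smoothed online learning is as easy as statistical learning', *COLT*.

Freedman, D. A. (1975), 'On tail probabilities for martingales', *Annals of Probability* **3**.

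Kearns, M., Mansour, Y. and Ng, A. Y. (2002), 'A sparse sampling algorithm for near-optimal planning in large Markov decision processes', *Machine Learning* **49**.

Kim, W., Suh, Y., Lee, J., Lee, J. and Lee, B.-J. (2026), 'AETDICE: Unified framework and offline optimization for nonlinear multi-objective RL', arXiv:2606.31178.

Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024), 'Settling the sample complexity of model-based offline reinforcement learning', *Annals of Statistics* **52**.

Morris, R. (1978), 'Counting large numbers of events in small registers', *Communications of the ACM* **21**.

Mutti, M., De Santi, R., De Bartolomeis, P. and Restelli, M. (2023), 'Convex reinforcement learning in finite trials', *Journal of Machine Learning Research* **24**.

Peng, N., Tian, M. and Fain, B. (2025), 'Multi-objective reinforcement learning with nonlinear preferences: Provable approximation for maximizing expected scalarized return', *AAMAS*.

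Pires, B. Á. et al. (2025), 'Optimizing return distributions with distributional dynamic programming', arXiv:2501.13028.

Pisier, G. (1981), 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle*.

Qi, Z., Bai, C., Wang, Z. and Wang, L., 'Distributional off-policy evaluation in reinforcement learning', manuscript.

Roijers, D. M., Vamplew, P., Whiteson, S. and Dazeley, R. (2013), 'A survey of multi-objective sequential decision-making', *Journal of Artificial Intelligence Research* **48**.

Rowland, M., Wenliang, L. K., Munos, R., Lyle, C., Tang, Y. and Dabney, W. (2024), 'Near-minimax-optimal distributional reinforcement learning with a generative model', *NeurIPS*.

Sidford, A., Wang, M., Wu, X., Yang, L. F. and Ye, Y. (2018), 'Near-optimal time and sample complexities for solving Markov decision processes with a generative model', *NeurIPS*.

Singh, S. and Póczos, B. (2018), 'Minimax distribution estimation in Wasserstein distance', arXiv:1802.08855.

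Tropp, J. A. (2015), 'An introduction to matrix concentration inequalities', *Foundations and Trends in Machine Learning* **8**.

Wang, H., Lyu, B., Dai, Z., Gao, S., Zhang, D. and Qiu, S. (2026), 'Provably efficient risk-sensitive offline reinforcement learning via optimized certainty equivalents', arXiv:2610.21870.

Wang, K., Kallus, N. and Sun, W. (2023), 'Near-minimax-optimal risk-sensitive reinforcement learning with CVaR', *ICML*.

Wang, Y. (2026), 'Near-minimax sample complexity for multi-objective reinforcement learning under generative models', arXiv:2611.05562.

Wiltzer, H., Farebrother, J., Gretton, A. and Rowland, M. (2024), 'Foundations of multivariate distributional reinforcement learning', arXiv:2409.00328.

Wu, R., Uehara, M. and Sun, W. (2023), 'Distributional offline policy evaluation with predictive error guarantees', *ICML*.

Wu, Z. and Xu, R. (2023), 'Risk-sensitive Markov decision process and learning under general utility functions', arXiv:2311.13589.

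## Appendix: Proofs

Besides the inequalities of Hoeffding, Chernoff, Fano and Pinsker, we use two published results.

**Freedman's inequality** (Freedman, 1975). Let $M$ be a sum of martingale differences bounded by $a$, with predictable variance $V$. Then

$$\Pr\big(|M|>\sqrt{2vu}+au,\ V\le v\big)\le2e^{-u}.$$

In particular, if $|\psi|\le b$, the average of $n$ independent copies of $\psi$ is within $\sqrt{2u\operatorname{Var}(\psi)/n}+2bu/n$ of its mean with probability at least $1-2e^{-u}$. This is Bernstein's inequality.

**Covering bound** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). Consider a class of $[-1,1]$-valued functions on $M$ points, and let $0<u\le1$. If its fat-shattering dimension at margin $u/4$ is at most $d$, with $d\ge1$, then it has a sup-norm $u$-net of log-cardinality $O(d\log^2(2M/u))$.

Here points $x_i$ are shattered at margin $\delta$ if there are levels $y_i$ such that, for every sign vector $\sigma$, some function $\varphi_\sigma$ in the class satisfies $\sigma_i(\varphi_\sigma(x_i)-y_i)\ge\delta$ for all $i$.

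### A.1 Proof of Lemma 1

*Nets.* Suppose that the dual unit ball shatters $x_1,\dots,x_k\in\mathbb B$ at margin $\delta$. Apply $(\varphi_\sigma-\varphi_{-\sigma})/2$ to $\sum a_ix_i$, with $\sigma_i$ the sign of $a_i$. This gives $\|\sum a_ix_i\|\ge\delta\sum|a_i|$, so $k\le d(\delta)$.

If $u_0<\delta\le1$, then $\delta^2H>\Phi$, and (1) forces $d(\delta)\le\Phi/\delta^2$. Hence, for $1\le i\le L_0$, the dual ball restricted to $\mathcal R$ has a $2^{-i}$-net $\mathcal N_i$ with $\log|\mathcal N_i|\lesssim4^i\Phi\Lambda^2$. Put $\mathcal N_0=\{0\}$.

*Sampling times.* Fix $1\le\ell\le L_0$, and write $k=k_\ell$ and $\delta=2^{-\ell}$. Let $\xi_{t,j}$ be the coin of register $j$ at time $t$, and let $\tau_j$ be its first success. Put

$$F_t=\frac1k\#\{j\le k:\tau_j\ge t\},\qquad W=(1-\gamma)\sum_t|F_t-\gamma^t|.$$

The $\tau_j$ are independent, with $\Pr(\tau_j\ge t)=\gamma^t$. Apply Hoeffding's inequality at each $t<6H\Lambda$, and note that $\Pr(\max_j\tau_j\ge6H\Lambda)\le ke^{-6\Lambda}$. By (3), we obtain $W\lesssim\Lambda^{3/2}k^{-1/2}$ outside an event of probability $e^{-4\Lambda}$. For large $C_1$, this bound gives $W\le\delta$.

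*Chaining.* For $\psi:\mathcal R\to\mathbb R$, define

$$\begin{aligned}M(\psi)&=\frac1k\sum_{j\le k}\psi(\widetilde R_{\tau_j})-(1-\gamma)\sum_tF_t\psi(\widetilde R_t)\\&=\frac1k\sum_t\sum_{j\le k}\{\xi_{t,j}-(1-\gamma)\}\mathbb I(\tau_j\ge t)\psi(\widetilde R_t).\end{aligned}$$

Reveal $\widetilde R_t$ and then the coins at time $t$, one at a time. The last sum is then a martingale with increments bounded by $\|\psi\|_\infty/k$. On $\{W\le\delta\}$ we have $(1-\gamma)\sum_tF_t\le2$, so its predictable variance is at most $2\|\psi\|_\infty^2/k$.

For each $1\le i\le\ell$, consider all differences $\psi\in\mathcal N_i-\mathcal N_{i-1}$ with $\|\psi\|_\infty\le3\cdot2^{-i}$. Apply Freedman's inequality with $u=C4^i\Phi\Lambda^2$, which is at most $k$ for large $C_1$. Outside a further event of probability $\ell e^{-4\Lambda}$, all these differences satisfy $|M(\psi)|\lesssim\Lambda\sqrt{\Phi/k}$.

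Let $\varphi$ lie in the dual ball, with approximants $\varphi_i\in\mathcal N_i$. Summing the differences gives $|M(\varphi_\ell)|\lesssim\Lambda^2\sqrt{\Phi/k}$, which is at most $\delta$ for large $C_1$. The first expression for $M$ gives $|M(\varphi-\varphi_\ell)|\le3\delta$. Therefore

$$|\varphi(Y^{(\ell)}-\widetilde Y)|\le|M(\varphi)|+W\le5\delta.$$

Take the supremum over $\varphi$ and a union bound over $\ell$. The total failure probability is at most $\varepsilon$. The case $\ell=0$ is trivial.

If $L=L_0$, then $5\cdot2^{-L}\le40\varepsilon$. Otherwise $\|Y^{(L)}-\widetilde Y\|\le\gamma^{T_\varepsilon}\le\varepsilon\le2\cdot2^{-L}$. ∎

### A.2 Proof of Lemma 2

We use induction on $\ell$ and, within a level, downward induction on the rank. Fix a nonterminal level-$\ell$ memory $x$. Regard the outcome $o$ of a round, with state component $s'$, as drawn before the other coins. Define

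$$\theta(o)=\Pr(x'=x\mid o)\le1-\lambda,\qquad\chi(o)=\mathbb E\big[D_\ell(s',x')\mathbb I(x'\ne x)\mid o\big].$$

A memory $x'\ne x$ is terminal or has higher rank. Thus $\chi$ is already determined, and $|\chi|\le(1-\theta)b_\ell$. Let $\widehat P$ be the empirical kernel of batch $(\ell,j_\ell(x))$. For $v=D_\ell(\cdot,x)$, equation (5) reads

$$v(s)=\max_a\Big\{\Delta_{\ell-1}(s,x,a)+\int\{\chi(o)+\theta(o)v(s')\}\,\widehat P(do\mid s,a)\Big\}.\tag{7}$$

The right side is a sup-norm contraction in $v$. It maps $[-b_\ell,b_\ell]^{\mathcal S}$ into itself, because $\max_a\Delta_{\ell-1}(s,x,a)=0$. Its unique fixed point therefore lies in that set. ∎

### A.3 Proof of Lemma 3

Let $\widetilde R_t=R_t$ for real transitions made during the run, and $\widetilde R_t=0$ afterwards. Continue tossing the register coins and the coins of $c_0$ after termination. This does not change the sketches, and Lemma 1 applies.

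On the event in Lemma 1, $|f(Y^{(\ell)})-f(Y^{(\ell-1)})|\le15\cdot2^{-\ell}$. No clipping occurs, so a stopped run has $g=f(Y^{(L)})$. Off that event, $|g-f(\widetilde Y)|\le17$.

Let $\tau$ be the number of tosses needed for $I_0$ successes of the coin of $c_0$. Then

$$\mathbb E\gamma^\tau=\Big(\frac\gamma{1+\gamma}\Big)^{I_0}\le\varepsilon,\qquad\Pr(\tau>T_\varepsilon)\le e^{-I_0}\le\varepsilon,\tag{8}$$

where the second bound follows from Chernoff's inequality. A stopped run has $\|Y-\widetilde Y\|\le\gamma^\tau$. Hence

$$\mathbb E\big[|g-f(Y)|\,\mathbb I(\text{stop})\big]\le(40+17+1)\varepsilon.$$

On an aborted run, $g-f(Y)\in[-3,-1]$. The two cases together prove the lemma. ∎

### A.4 Proof of Theorem 1

We restrict attention to memories whose registers hold elements of $\mathcal R$. For nonterminal memories, put

$$e_\ell=\widehat{\mathcal L}_\ell D_\ell-\mathcal LD_\ell,\qquad\Gamma_\ell(s,x,a)=\mathbb E\{D_\ell(s',x')-D_\ell(s,x)\}^2,$$

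where the expectation is over one true round.

**Step 1: concentration at one memory.** Fix $\ell$ and a nonterminal level-$\ell$ memory $x$ of rank $j$. Let $\mathcal F_j$ be generated by all batches of lower levels and by the batches $(\ell,j')$ with $j'>j$. The functions $\Delta_{\ell-1}$, $\chi$ and $\theta$ in (7) are $\mathcal F_j$-measurable.

For a state $s$ and $\zeta\in[-b_\ell,b_\ell]$, let $v^{s,\zeta}$ solve (7) at every state other than $s$, with its value at $s$ fixed to $\zeta$. The contraction argument gives

$$|v^{s,\zeta}|\le b_\ell,\qquad\|v^{s,\zeta}-v^{s,\zeta'}\|_\infty\le|\zeta-\zeta'|,\qquad v=v^{s,v(s)}.$$

Given $\mathcal F_j$, the function $\psi^{s,\zeta}(o)=\chi(o)+\theta(o)v^{s,\zeta}(s')$ is independent of the draws at state $s$ in batch $(\ell,j)$. It is bounded by $b_\ell$.

Take a grid of $2n_\ell+1$ values of $\zeta$, with spacing $b_\ell/n_\ell$. Let $U_\ell(x)$ be the least $u\ge1$ such that, for every pair $(s,a)$ and every grid point,

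$$\big|(\widehat P-\bar P)_{s,a}\psi^{s,\zeta}\big|\le\sqrt{2u\operatorname{Var}_{\bar P_{s,a}}(\psi^{s,\zeta})/n_\ell}+2b_\ell u/n_\ell.$$

Bernstein's inequality gives $\Pr(U_\ell(x)>u\mid\mathcal F_j)\le2|\mathcal Z|(2n_\ell+1)e^{-u}$. By (3),

$$\mathbb E\big[e^{U_\ell(x)/2}\mid\mathcal F_j\big]\le e^{C\Lambda}.\tag{9}$$

Rounding $v(s)$ to the grid changes $\chi+\theta v$, and hence its standard deviation, by at most $b_\ell/n_\ell$. Jensen's inequality gives $\operatorname{Var}_{\bar P_{s,a}}(\chi+\theta v)\le\Gamma_\ell(s,x,a)$. Consequently, at every $(s,x,a)$,

$$|e_\ell|\le\sqrt{2\Gamma_\ell U_\ell/n_\ell}+6b_\ell U_\ell/n_\ell.\tag{10}$$

**Step 2: one union bound for a whole path.** A *chain* is a sequence of distinct nonterminal level-$\ell$ memories that a run can visit in succession, starting from the initial memory. Its ranks increase strictly, so it has at most $\bar j_\ell+1$ members.

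A chain is determined by the stored rewards and by the position, if any, at which each register fills and each counter passes each value. The number of chains is therefore at most

$$(\bar j_\ell+1)^{\bar j_\ell}|\mathcal R|^{k_\ell}\le e^{Ck_\ell\Lambda^2}.$$

Fix a chain. If one member has rank $j$, the values of $U_\ell$ at all later members are $\mathcal F_j$-measurable. Applying (9) to the members in order gives

$$\mathbb E\exp\Big\{\frac12\sum_{x\in\text{chain}}U_\ell(x)\Big\}\le e^{Ck_\ell\Lambda^2}.$$

By Markov's inequality and a union bound, with probability at least $1-\varepsilon$,

$$\sum_{x\in\text{chain}}U_\ell(x)\lesssim k_\ell\Lambda^2\qquad\text{for every level and every chain.}\tag{11}$$

From now on, fix data satisfying (11) and an arbitrary controller, which may depend on these data. All remaining expectations are over a fresh run.

**Step 3: time spent at each memory.** Write $\langle\phi\rangle$ for the expected sum of $\phi(s,x,a)$ over all rounds, and $\kappa$ for the abort probability. Every round aborts with probability $\lambda$, so $\langle1\rangle=\kappa/\lambda<\infty$. For bounded $V$, telescoping shows that $\langle\mathcal LV\rangle$ is the expected terminal value of $V$ minus its expected initial value.

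In each round, the level-$\ell$ memory changes with probability at least $q_\ell(c_\ell)$. For $c_\ell<I_\ell$, this follows from the counter rule. For $c_\ell=I_\ell$, it follows from $\lambda\ge q_\ell(I_\ell)$, which holds by (3). Each member of the visited chain is left exactly once. Writing $c_\ell^{\rm end}$ for the final counter value, we get

$$\langle U_\ell\rangle\le\mathbb E\sum_{x\in\text{visited chain}}\frac{U_\ell(x)}{q_\ell(c_\ell(x))}\lesssim\bar H\Lambda^2\,\mathbb Ee^{c_\ell^{\rm end}/k_\ell}.$$

The expected increase of $e^{c_\ell/k_\ell}$ in one round is at most $(k_\ell/\bar H)(e^{1/k_\ell}-1)\le2/\bar H$. The last expectation is thus at most $1+2\langle1\rangle/\bar H=1+2\kappa/\varepsilon$. Using (2), (4) and the definition of $\bar n$, we obtain

$$\eta_\ell^2:=\frac{\langle U_\ell\rangle}{n_\ell}\lesssim\frac{\varepsilon(\varepsilon+\kappa)}{C_2\Lambda^2b_\ell^2},\tag{12}$$

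with a hidden constant independent of $C_2$.

**Step 4: total variance at one level.** Put

$$\mathcal E=\sum_\ell\langle|e_\ell|\rangle,\qquad G_\ell=-\langle\Delta_\ell\rangle\ge0,\qquad G=G_L.$$

These quantities are finite. Since $|\langle\mathcal LD_i\rangle|\le2b_i$ and $\sum_{i>\ell}b_i\le b_\ell$,

$$G_\ell-G=\sum_{i>\ell}\langle\mathcal LD_i+e_i\rangle\le2b_\ell+\mathcal E.$$

Expanding the square gives

$$\Gamma_\ell=\mathcal L\{(D_\ell+b_\ell)^2\}-2(D_\ell+b_\ell)\mathcal LD_\ell.$$

We have $0\le D_\ell+b_\ell\le2b_\ell$. Also,

$$-\mathcal LD_\ell=\Delta_{\ell-1}-\Delta_\ell+e_\ell\le-\Delta_\ell+|e_\ell|,$$

and the last expression is nonnegative. Summing over the run yields

$$\langle\Gamma_\ell\rangle\le4b_\ell^2+4b_\ell(G_\ell+\mathcal E)\le12b_\ell^2+4b_\ell(G+2\mathcal E).\tag{13}$$

**Step 5: summing the levels.** By (10), the Cauchy–Schwarz inequality, (12), (13) and $\varepsilon\le b_\ell$,

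$$\langle|e_\ell|\rangle\le\eta_\ell\sqrt{2\langle\Gamma_\ell\rangle}+6b_\ell\eta_\ell^2\lesssim\frac{\sqrt{(\varepsilon+\kappa)(\varepsilon+G+\mathcal E)}+\varepsilon+\kappa}{\sqrt{C_2}\,\Lambda}.$$

There are $L\lesssim\Lambda$ levels. For large $C_2$ we therefore have $\mathcal E\le(\varepsilon+\kappa+G+\mathcal E)/3$, that is, $\mathcal E\le(\varepsilon+\kappa+G)/2$.

Finally, $-G=\langle\Delta_L\rangle=\mathbb Eg-\widehat v+\sum_\ell\langle e_\ell\rangle$. Hence

$$|\mathbb Eg-\widehat v+G|\le(\varepsilon+\kappa+G)/2.$$

The first assertion follows from $G\ge0$. The second follows because $G=0$ for $\widehat\pi$. ∎

### A.5 Proof of Theorem 2

*Running out of observations.* At a pair with $\rho(z)>0$, the number of observations requested is binomial with mean between $6\Lambda$ and $n(z)/2$. It exceeds $n(z)$ with probability at most $e^{-2\Lambda}$. Since $|J|\le1$, at a cost of $2\varepsilon$ we may analyze the learner with an unlimited supply. That learner reads at most $\bar n$ observations per pair, and its batches consist of independent draws from $\bar P$.

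*The bound under Condition F.* On the event in Theorem 1, Lemma 3 gives

$$J(\widehat\pi)\ge\widehat v-59\varepsilon,\qquad J(\pi)\le\widehat v+59\varepsilon+4\kappa(\pi).$$

Regard the comparison policy $\pi$ as a controller. We may generate its real trajectory first and the auxiliary coins afterwards. The probability of aborting while waiting to execute a pair $z$ is $\lambda/\{\lambda+(1-\lambda)\rho(z)\}\le\lambda/\rho(z)$. By (8),

$$\kappa(\pi)\le\varepsilon+\mathbb E^\pi\omega,\qquad\omega=\min\Big\{1,\sum_{t<T_\varepsilon}\frac\lambda{\rho(S_t,A_t)}\Big\}.$$

Allowing for the failure probability in Theorem 1, we obtain

$$J(\pi)-\mathbb EJ(\widehat\pi)\le C\varepsilon+4\mathbb E^\pi\omega.\tag{14}$$

*Removing Condition F.* For the analysis only, draw $M=\lceil2|\mathcal Z|\bar n^2/\varepsilon\rceil$ independent outcomes from $P$ at each pair. Let $P'$ be their empirical kernel. By (3), every realization of $P'$ satisfies Condition F. The learner does not depend on $\mathcal R$, so (14) holds for the same learner in the MDP $P'$.

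Training and then running a policy for $T_\varepsilon$ steps uses at most $2\bar n$ draws per pair. Under $P'$, each draw selects one of $M$ indices uniformly. Generate $2\bar n$ indices for each pair in advance. The probability of a repeated index at some pair is at most $2|\mathcal Z|\bar n^2/M\le\varepsilon$. Given that there is no repetition, and averaging over $P'$, the selected outcomes are independent draws from $P$.

The experiment under $P$ and the averaged experiment under $P'$ are therefore within total variation distance $\varepsilon$. This holds both for $\widehat\pi$ and for the fixed policy $\pi$. Truncating $Y$ at $T_\varepsilon$ changes $f(Y)$ by at most $\varepsilon$, and $\omega\in[0,1]$ depends only on the first $T_\varepsilon$ steps. Averaging (14) over $P'$ thus proves it for $P$, with a larger constant.

*The coverage term.* We have $\mathbb E^\pi\omega\le\sum_z\mu^\pi(z)\min\{1,\lambda/\rho(z)\}$. If $\rho(z)>0$, then

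$$\frac\lambda{\rho(z)}\le2\lambda+\frac{2\lambda\bar n}{n(z)},\qquad\lambda\bar n\lesssim\frac{\Lambda^{10}\Phi}\varepsilon.$$

If $\rho(z)=0$, the minimum in (6) equals one. Since $\sum_z\mu^\pi(z)=T_\varepsilon$ and $\lambda T_\varepsilon\le\varepsilon$, this proves (6). The last assertion follows from $T_\varepsilon\lesssim H\Lambda$. ∎

### A.6 Proof of Theorem 3

Choose $\delta\in[\varepsilon,1]$ with $\delta^2\min\{d(\delta),H\}\ge\Phi/2$. Suppose first that $d(\delta)\ge2$, and put $k=\lfloor\min\{d(\delta),H\}/2\rfloor$. Then $k\delta^2\ge\Phi/8$. Take $2k$ vectors $x_1,\dots,x_k,x'_1,\dots,x'_k$ as in the definition of $d(\delta)$.

Let $\mathcal C\subset\{\pm1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, a ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence $|\mathcal C|\ge e^{k/8}>1$.

*The MDP.* Let $h=\lfloor H/k\rfloor$, so that $H/2\le kh\le H$. The process first traverses a deterministic path of $kh$ states, divided into $k$ blocks of length $h$. Each action carries a sign, and both signs occur. At time $t$ in block $i$, an action of sign $a$ earns $a\gamma^{kh-t}x_i$.

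The process then enters a waiting state with reward zero. All actions but one stay there. The remaining action exits with probability $1/H$. Given an exit, the process enters the absorbing state $(i,\varsigma)\in\{1,\dots,k\}\times\{\pm1\}$ with probability $(1+\alpha\varsigma\vartheta_i)/(2k)$. Here $\vartheta\in\mathcal C$ is unknown, and

$$\alpha=\min\Big\{\frac12,\sqrt{\frac{kH}{96n}}\Big\}.$$

The state $(i,\varsigma)$ earns $\varsigma x_i'$ forever. This uses at most $2H+1$ states. Any others are absorbing and earn zero.

*The utility.* Write $Y=\sum y_ix_i+\sum y_i'x_i'$. Playing sign $\sigma_i$ throughout block $i$ gives $y=w\sigma$, where $w=h\gamma^{kh}/H$. Since $\gamma^H\ge1/4$, we have $wk\ge1/8$. Define

$$\phi(y,y')=\max_{\sigma\in\mathcal C}\big\{\sigma^\top y'-64\|y-w\sigma\|_1\big\}.$$

This function is 64-Lipschitz in the $\ell_1$ norm of the coefficients. Thus $\delta\phi/64$ is 1-Lipschitz for $\|\cdot\|$ on the span of the $2k$ vectors. Extend it to a 1-Lipschitz function on $\mathbb R^m$ and subtract its value at zero. This defines $f$.

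Let $\widehat\sigma\in\mathcal C$ minimize $\|y-w\sigma\|_1$. Every other codeword has $\|y-w\sigma\|_1\ge wk/4\ge1/32$. Since $\|y'\|_1\le1$, its term in $\phi$ is at most $-1$. It follows that $\phi(y,y')\le\widehat\sigma^\top y'$.

*Regret forces identification.* Let $\beta$ be the expected discount at the time of absorption when the exit action is always used. Then $\beta=\gamma^{kh}\gamma/(1+\gamma)\ge1/12$. No policy has a larger expected discount, even conditionally on the first phase. The exit destination is independent of the exit time and of the past. Therefore

$$\mathbb E[\widehat\sigma^\top y'\mid\widehat\sigma]\le\alpha\beta\,(\widehat\sigma^\top\vartheta)_+/k.$$

The right side is at most $\alpha\beta/2$ when $\widehat\sigma\ne\vartheta$. Playing $\vartheta$ and then trying to exit achieves $\mathbb E\phi\ge\alpha\beta$. The regret is thus at least $(\delta\alpha\beta/128)\Pr(\widehat\sigma\ne\vartheta)$.

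*Identification is hard.* The first phase reveals nothing about $\vartheta$, so $\widehat\sigma$ is a randomized estimator based on the batch data. Only one pair has a kernel that depends on $\vartheta$. In either sampling scheme, the Kullback–Leibler divergence between any two laws of the data is at most

$$\frac nH\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3n\alpha^2}H\le\frac k{32}.$$

If $|\mathcal C|\ge4$, Fano's inequality gives an error probability of at least $1/4$ for some $\vartheta$. Otherwise $k<12$, and Pinsker's inequality for two codewords gives the same conclusion. The regret is therefore at least a constant times $\delta\alpha$, and $\delta\alpha\gtrsim\min\{\varepsilon,\sqrt{H\Phi/n}\}$.

*The case $d(\delta)=1$.* Now $\Phi\le2$. Use the same waiting state with $k=1$ and a unit vector $x_1'$. Replace the first phase by one choice between the waiting state and an absorbing state with reward zero. Let $f$ be a linear functional of norm one with $f(x_1')=1$. The wrong choice loses at least $\alpha/6$, and the two-point argument shows that it has probability at least $1/4$ for one sign of $\vartheta$. ∎

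### A.7 Proof of Proposition 1

Let $x_1,\dots,x_k$ be as in the definition of $d(\delta)$, and let $\sigma_i$ be independent uniform signs. Then $\delta k\le\mathbb E\|\sum\sigma_ix_i\|$.

In $\ell_p^m$ with $1\le p\le2$, this expectation is at most $k^{1/p}$, because $\mathbb E|\sum\sigma_ia_i|^p\le\sum|a_i|^p$ in each coordinate. The standard basis vectors attain $\delta=k^{1/p-1}$ for $k\le m$. Thus $d(\delta)=\min\{m,\lfloor\delta^{-p/(p-1)}\rfloor\}$ for $p>1$, and $d(\delta)=m$ for $p=1$. Substituting in (1) gives the first, fourth and fifth rows.

For the operator norm, the expectation is at most $\sqrt{2k\log2q}$ (Tropp, 2015, Theorem 4.1.1). Hence $\delta^2d(\delta)\le2\log2q$. Restricting to diagonal matrices gives the corresponding bound for $\ell_\infty^m$. Conversely, listing all signed sums embeds $\ell_1^k$ isometrically in $\ell_\infty^{2^k}$. This gives $d(1)\gtrsim\log2m$, and $d(1)\gtrsim\log2q$ for matrices. ∎

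### A.8 Proofs of the Corollaries

*Corollary 1.* Set $n(z)=\lfloor NTp^b(z)/4\rfloor$ if $NTp^b(z)\ge32t_0\Lambda$, and $n(z)=0$ otherwise. Apply the method to the first $n(z)$ transitions observed from each $z$. Output a fixed policy if there are too few.

There are $N\lfloor T/t_0\rfloor\ge NT/(2t_0)$ blocks. Their fractions of time at $z$ lie in $[0,1]$ and have conditional means at least $p^b(z)$. Chernoff's bound, which uses only these conditional means, shows that a pair with $n(z)>0$ has too few visits with probability at most $\exp\{-NTp^b(z)/(16t_0)\}\le e^{-2\Lambda}$.

We can generate the trajectories by giving each pair an infinite list of independent outcomes and reading the next entry at each visit. With probability at least $1-\varepsilon$, the learner then coincides with the one that receives the first $n(z)$ entries of each list. Hence (6) holds, and part (a) follows.

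For part (b), a pair with $n(z)>0$ contributes $O\{C_\pi T_\varepsilon\Lambda^{10}\Phi/(\varepsilon NT)\}$ to (6). Any other pair contributes at most $\mu^\pi(z)\le32C_\pi T_\varepsilon t_0\Lambda/(NT)$. Summing over pairs and using $T_\varepsilon\lesssim H\Lambda$ gives the claim. ∎

*Corollary 2.* Take an $\ell_1$-net $\mathcal W$ of radius $\varepsilon$ in the simplex of weights on $\{0,\dots,r\}$, with $|\mathcal W|\le(3/\varepsilon)^{r+1}$. Split half the data into $\lceil\log_2(2|\mathcal W|/\varepsilon)\rceil\lesssim(r+1)\Lambda$ folds. On every fold, run the method for each utility $\sum_iw_if_i$ with $w\in\mathcal W$.

By Theorem 2 and Markov's inequality, each run is $O(\varepsilon)$-optimal with probability at least $1/2$. The folds are independent. With probability at least $1-\varepsilon/2$, the resulting candidates therefore include an $O(\varepsilon)$-optimal policy for every weight in the net, and hence for every weight in the simplex. By the minimax theorem for finite games, every policy is then dominated, up to $O(\varepsilon)$ in all $r+1$ criteria, by a mixture of candidates.

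Divide the remaining data into $C'(r+1)\Lambda/\varepsilon^2$ groups, each with $T_\varepsilon$ transitions per pair, where $C'$ is a large absolute constant. Each group supports one independent rollout of length $T_\varepsilon$ for any given candidate. Hoeffding's inequality and a union bound give estimates of all criteria for all candidates to within $2\varepsilon$, with probability at least $1-\varepsilon/2$.

Maximize the estimated objective over mixtures of candidates, with each estimated constraint relaxed by a sufficiently large multiple of $\varepsilon$. For every feasible policy, its dominating mixture is feasible for this linear program. The maximizer therefore has the stated guarantees. ∎
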